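# Continuous opinions and discrete actions on expanders: a sharp spectral condition for consensus from random non-extreme opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous opinions and discrete actions (CODA) model of Chowdhury, Morărescu, Martin and Srikant, random initial opinions typically lead to consensus on the complete graph and to lasting disagreement on a lattice. This paper determines how much expansion guarantees consensus. Consider an undirected graph on $n$ agents whose degrees are within a constant factor of each other, and let $\lambda$ be the largest nontrivial eigenvalue, in absolute value, of its random walk. Draw the initial opinions independently and uniformly from a fixed interval centered at $1/2$. If
$$\lambda\le \exp\big(-(1+\varepsilon)\sqrt{\log(4/3)\log n}\big)$$
for a fixed $\varepsilon>0$, then consensus is reached with probability tending to one. When the interval stays away from $0$ and $1$, the constant is optimal. With $1-\varepsilon$ in place of $1+\varepsilon$, there are arbitrarily large regular graphs on which, with probability tending to one, the population splits forever into two almost equal camps.

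## I. Introduction

People usually observe the choices of their acquaintances without knowing the convictions behind them. Martins [2] modeled this by giving each agent a continuous opinion and a binary action. Chowdhury, Morărescu, Martin and Srikant [1] proposed a deterministic version that can be analyzed on general graphs. They proved that a strict initial majority takes over the complete graph. On a square lattice with uniform random opinions, their simulations show patches of both actions, held in place by what they call robust polarized clusters.

This contrast suggests a question: *how well connected must a network be to reach consensus when neither action is favored initially?*

Later studies of related models treat quantized behaviors in continuous time [3], coupling with an environment [4], and robust clusters under heterogeneous thresholds [5]. The criteria of [1], [5] describe what happens once a robust cluster exists. They do not say whether clusters of one action or of both will form.

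More is known for rules without private opinions. Majority dynamics reaches consensus on expanders when the initial bias is large enough [6], [7]. Its unbiased case has been studied on Erdős–Rényi graphs [8]–[10], and Goel and Sah [11] cover average degrees equal to any fixed power of $n$. For randomized rules such as best-of-two, Shimizu and Shiraga [12] prove fast consensus from every initial state on nearly regular graphs with $\lambda=O(n^{-1/4})$.

For the model of [1] the answer lies on a different scale. Put
$$\gamma=\frac43,\qquad k_*=\sqrt{\frac{\log n}{\log\gamma}},\qquad \lambda_*=\gamma^{-k_*}=\exp\big(-\sqrt{\log(4/3)\log n}\big).$$
We consider undirected graphs with comparable degrees, and independent initial opinions that are uniform on a fixed interval centered at $1/2$. Our contributions, all valid with probability tending to one, are the following.

- **Consensus is reached on every such graph with $\lambda\le\lambda_*^{1+\varepsilon}$.** All but $o(n)$ agents agree after $(1+\varepsilon)k_*$ steps (Proposition 5).
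- **This time has the optimal order.** Whatever the value of $\lambda$, the two actions remain balanced for $(1-\varepsilon)\sqrt{\log n/\log 3}$ steps (Proposition 8).
- **The spectral condition is sharp if the initial opinions stay away from $0$ and $1$.** On explicit regular graphs with $\lambda\le\lambda_*^{1-\varepsilon}$, two opposite robust clusters of size $n/2-o(n)$ form (Proposition 11).

The heuristic behind $\lambda_*$ is a race. An agent with evenly split neighbors approaches indifference by a factor $3/4$ per step, so after $k$ steps it is about $\gamma^k$ times easier to persuade. The global imbalance starts at $n^{-1/2}$, gains a factor of about $\gamma^{k^2/2}$, and becomes macroscopic at time $k_*$. A local pattern with eigenvalue $\lambda$ begins to grow when $\lambda\gamma^k\approx1$. The two times coincide when $\lambda=\lambda_*$.

On sparse graphs the errors in this linearization can far exceed $n^{-1/2}$, and the dynamics injects no fresh randomness. We therefore follow the spread of changes in individual initial opinions. The comparison of two nearby initial states through nearly tied agents appears, for two steps of majority dynamics, in [9], [10]. We combine it with second-moment path counting and the classical bound on the total influence of a monotone function [13]. The use of expansion once a bias is present follows [6].

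Section II describes the model and the response of one agent. Section III proves consensus. Section IV bounds the sensitivity to the initial opinions, and Section V uses this bound to construct graphs that preserve disagreement.

## II. Problem formulation and preliminaries

### A. Model description

The agents are the vertices of a simple undirected graph. Agent $i$ has neighborhood $N_i$, degree $n_i\ge1$ and opinion $p_i(k)\in[0,1]$. The rule of [1] is
$$p_i(k+1)=p_i(k)+p_i(k)(1-p_i(k))(r_i(k)-p_i(k)),$$
where $r_i(k)$ is the fraction of neighbors whose opinion exceeds $1/2$.

We use the centered opinion $x_i=2p_i-1$ and the action $s_i=\operatorname{sgn}x_i$. Let $P_{ij}=1/n_i$ for $j\in N_i$, and $P_{ij}=0$ otherwise. In terms of the *field* $m(k)=Ps(k)$, the rule becomes
$$x_i(k+1)=f_{m_i(k)}(x_i(k)),\qquad f_m(x)=x+\tfrac14(1-x^2)(m-x).\tag{1}$$

**Assumption 1.** The numbers $R\ge1$ and $a\in(0,1]$ are fixed. The degrees satisfy $d\le n_i\le Rd$, where $d=\min_i n_i$. The $x_i(0)$ are independent and uniform on $[-a,a]$.

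The choice $a<1$ corresponds to Assumption 1 of [1]. There are only countably many finite field histories, so almost surely no $x_i(k)$ is ever zero. We discard this null event.

Let $\pi_i=n_i/\sum_jn_j$, so that $1/(Rn)\le\pi_i\le R/n$. The *measure* of a set of agents is its $\pi$-measure. Write
$$\bar u=\sum_i\pi_iu_i,\qquad \|u\|^2=\sum_i\pi_iu_i^2,\qquad Qu=Pu-\bar u,\qquad\lambda=\|Q\|.$$
We also set $L=\log n$ and $b_k=\gamma^k/(3a)$. Throughout, $n$ is large, and "whp" means with probability tending to one. The positive constants $c,C$ depend only on fixed parameters and may change from line to line.

### B. Known results

A *robust cluster* is a set of agents with a common action, each of which has at least half of its neighbors in the set. We use three facts from [1, Proposition 7, Lemma 9, Proposition 4].

- **(F1)** A robust cluster keeps its action forever.
- **(F2)** If a strict majority of an agent's neighbors hold a given action from some time on, the agent eventually adopts that action permanently.
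- **(F3)** If an agent starts in $(-1,1)$ and its field is eventually constant, its centered opinion converges to that constant.

To *prune* a set is to delete, one at a time, members with fewer than half of their neighbors in the current set. Pruning a set with a common action leaves a robust cluster or the empty set; see [5, Remark 2].

Besides standard scalar estimates, we need two concentration inequalities. Independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le b$ satisfy [14, Theorem 5.1.1]
$$\mathbb E\Big\|\sum X_i\Big\|\le2\Big\|\sum\mathbb EX_i\Big\|+bL.\tag{2}$$
If a function of $n$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/(nb^2))$. This is McDiarmid's inequality [16].

### C. Response of a single agent

The map $f_m$ is nondecreasing in $m$, fixes $\pm1$, and satisfies
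$$f_m'(x)=\tfrac34+\tfrac34x^2-\tfrac12mx\ge\tfrac34-\tfrac{m^2}{12}\ge\tfrac23.\tag{3}$$
In particular, ordered initial vectors give ordered trajectories.

For a field history $\mathbf m=(m(0),\dots,m(k-1))\in[-1,1]^k$, put
$$\Phi_{\mathbf m}=f_{m(k-1)}\circ\dots\circ f_{m(0)},\qquad\theta(\mathbf m)=-\Phi_{\mathbf m}^{-1}(0).$$
Let $\theta_i(k)$ be this *threshold* for the history of agent $i$, with $\theta_i(0)=0$. Then
$$s_i(k)=\operatorname{sgn}\big(x_i(0)+\theta_i(k)\big).\tag{4}$$
The actions determine the thresholds. Hence the initial vectors that produce a given history of all the actions form a product of intervals.

**Lemma 1.** *Let $k\le L$, and fix $a'\in(0,1)$.*

*(i) With $B=\frac13\sum_{l<k}\gamma^l|m(l)|$, we have $|\theta(\mathbf m)|\le B$ and $\big|\theta(\mathbf m)-\frac13\sum_{l<k}\gamma^lm(l)\big|\le2B^3$.*

*(ii) $|\theta(\mathbf m)-\theta(\mathbf m')|\le(3/2)^k\|\mathbf m-\mathbf m'\|_\infty$. If $\|\mathbf m\|_\infty\le1/L$, the factor $(3/2)^k$ can be replaced by $2L\gamma^k$.*

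*(iii) If $\|\mathbf m\|_\infty\le1/L$, then $\Phi_{\mathbf m}'\le C\gamma^{-k}$ on $[-a',a']$.*

*(iv) Suppose that $m_i(l)\ge-\xi$ for $l<k$ and $m_i(k)\ge\phi>0$, where $0\le\xi\le\min(1/L,\phi/16)$. Then $\theta_i(k+1)\ge\min(a',c\gamma^k\phi)$.*

*Proof.* Let $z_l$ be the orbit with $z_0=-\theta(\mathbf m)$ and $z_k=0$. By (1), $|z_{l+1}|\ge\frac34|z_l|-\frac14|m(l)|$, so $\gamma^l|z_l|\le B$. Summing the identities
$$\gamma^{l+1}z_{l+1}-\gamma^lz_l=\tfrac13\gamma^lm(l)+\tfrac13\gamma^lz_l^2(z_l-m(l))$$
gives (i).

Next, $\partial\theta/\partial m(j)=\frac14(1-z_j^2)/\prod_{l\le j}f'_{m(l)}(z_l)$. By (3), these derivatives sum to at most $(3/2)^k$. They sum to at most $2\gamma^k$ when all fields lie in $[-2/L,2/L]$. This proves (ii), since its second assertion is trivial when $\|\mathbf m-\mathbf m'\|_\infty>1/L$.

For (iii), take $\xi=1/L$ and use $|f_m(z)|\le f_\xi(|z|)$ and $f_\xi(z)-\xi=(z-\xi)(3+z^2)/4$. An orbit starting in $[-a',a']$ thus satisfies $|z_l|\le\xi+((3+a'^2)/4)^l$. Now multiply the bounds $f'_{m(l)}(z_l)\le\frac34(1+z_l^2+\xi|z_l|)$.

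In (iv), monotonicity lets us take the fields equal to $-\xi$ and $\phi$. The orbit of $0$ stays in $[-\xi,0]$ up to time $k$. By (iii), the orbit of $-\min(a',c\gamma^k\phi)$ is then at least $-\phi/8$ at time $k$, if $c$ is small. Finally, $f_\phi(-\phi/8)>0$. ∎

## III. Consensus on expanders

In this section Assumption 1 holds and $\lambda\le\lambda_*^{1+\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. Put $K=\lfloor(1+\varepsilon/2)k_*\rfloor$ and $\sigma=d^{-1/2}$.

Call a quantity *negligible* if it is $O(e^{-cK})$ for some $c>0$. Multiplication by a power of $L$ preserves this property. By hypothesis $\gamma^K\lambda$ is negligible. So is $\gamma^K\sigma$, because $1+n\lambda^2\ge\operatorname{tr}P^2\ge n/(Rd)$.

### A. Evolution of the mean action

The first lemma says that the graph still expands when nearly indifferent agents receive extra weight. Its proof uses the usual decoupling for random submatrices; see [15].

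**Lemma 2.** *Let $k\le K$, $\rho=\gamma^k\sigma$, $w_i=1/(|x_i(0)|+\rho)$ and $W=\operatorname{diag}(\sqrt{w_i})$. Then $\gamma^k\,\mathbb E\|WQW\|$ is negligible, uniformly in $k$.*

*Proof.* We have $w_i\le1/\rho$, $\mathbb Ew_i\le CL$ and $\rho d\ge1$. After conjugation by $\operatorname{diag}(\sqrt{\pi_i})$, we may use Euclidean norms and regard $Q$ as symmetric. Its entries and its squared column norms are $O(1/d)$.

The diagonal of $Q$ contributes $O(1/(\rho d))$ to $\|WQW\|$. The off-diagonal part is four times the average of $1_SQ1_{S^c}$ over all sets $S$ of agents, where $1_S$ is the coordinate projection.

Fix $S$ and put $Y=W1_SQ1_{S^c}$, with columns $Y_j$. Apply (2) to $Y^\top Y$, which is a sum of independent terms indexed by $S$, and also to its diagonal. This gives
$$\mathbb E\|Y\|^2\le CL\Big(\lambda^2+\frac1{\rho d}\Big),\qquad\mathbb E\max_j|Y_j|^2\le\frac{CL}d.$$
Conditionally on $Y$, apply (2) to $\sum_{j\notin S}w_jY_jY_j^\top$. We get $\mathbb E\|YW\|^2\le CL^2(\lambda^2+1/(\rho d))$. Therefore $\gamma^k\mathbb E\|WQW\|\le CL(\gamma^k\lambda+\sqrt\rho)$. ∎

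Define
$$y_0=\bar s(0),\qquad y_{k+1}=y_k+b_k\bar s(k),\qquad H_k=L\gamma^k\sigma+\sum_{l<k}|y_{l+1}-y_l|.$$

**Lemma 3.** *There is a negligible $\eta\ge\max(e^{-K},\gamma^K\sigma)$ such that whp $\|m(0)\|_\infty\le L\sigma/2$ and, for all $k\le K$,*
$$\gamma^k\|Q(s(k)-s(0))\|\le\eta H_k,\tag{5}$$
$$|\bar s(k)-y_k|\le\eta H_k+CH_k^3\qquad\text{whenever }H_k\le a/8.\tag{6}$$

*Proof.* The bound on $m(0)$ follows from Hoeffding's inequality. It implies $|\bar s(0)|\le L\sigma/2$ and $\|Qs(0)\|_\infty\le L\sigma$. By Lemma 2 and Markov's inequality, there is a negligible $\nu\ge e^{-K}$ such that whp, for all $k\le K$ and the corresponding $W$,
$$\gamma^k\|WQW\|\,(1+\|W\mathbf 1\|)\le\nu^2.$$

Fix $k$ and write $H=H_k$. Put $e(l)=Q(s(l)-s(0))$ and $\delta_i=\frac13\sum_{l<k}\gamma^l|e_i(l)|$. Since $m(l)=Qs(0)+\bar s(l)+e(l)$, Lemma 1(i) gives $|\theta_i(l)|\le H+\delta_i$ for $l\le k$. As $\rho\le H$, equation (4) yields
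$$|s_i(l)-s_i(0)|\le2w_i(2H+\delta_i).$$
Let $\Xi=\gamma^k\max_{l\le k}\|We(l)\|$, so that $\|W\delta\|\le\Xi$. Writing $We(l)=(WQW)W^{-1}(s(l)-s(0))$, we obtain $\Xi\le2\nu^2(2H+\Xi)$. Hence
$$\|W\delta\|\le\Xi\le5\nu^2H.\tag{7}$$
Since $w_i\ge1/2$, this proves (5) for any $\eta\ge\nu$.

For (6), put $u_i(t)=(\gamma^k-1)m_i(0)+t$. We claim that whp, for all $k\le K$ and $|t|\le a/2$,
$$\Big|\sum_i\pi_i\operatorname{sgn}(x_i(0)+u_i(t))-\bar s(0)-\frac{\bar u(t)}a\Big|\le C\nu(|t|+\rho).\tag{8}$$
Fix $t$, and condition on a vector $s(0)$ with $\|m(0)\|_\infty\le L\sigma/2$. The signs in (8) are then independent, with means $s_i(0)+(u_i-s_i(0)|u_i|)/a$ and variances at most $4|u_i|/a$.

Now $u_i$ does not depend on $s_i(0)$. For $i\ne j$, averaging over $s_i(0)$ and $s_j(0)$ therefore gives
$$\big|\mathbb E\big[s_i(0)s_j(0)|u_i||u_j|\big]\big|\le\gamma^{2k}P_{ij}P_{ji}.$$
It follows that $\mathbb E(\sum_i\pi_is_i(0)|u_i|)^2\le C(t^2+\rho^2)/n$. By Chebyshev's inequality and $\rho\ge n^{-1/2}$, (8) fails at a given $t$ with probability $O(L\nu^{-2}n^{-1/2})$. Take a union bound over $k$ and over a grid of $O(L/\nu)$ points with spacing $\nu(|t|+\rho)$. Monotonicity in $t$ extends (8) between grid points.

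Choose $t=\frac13\sum_{l<k}\gamma^l(\bar s(l)-\bar s(0))$. Then $|t|\le H$, $|u_i(t)|\le H$ and $\bar s(0)+\bar u(t)/a=y_k$. Let $\Delta=\nu H+16H^3\le H$. We have
$$\operatorname{sgn}(x_i(0)+u_i(t-\Delta))\le s_i(k)\le\operatorname{sgn}(x_i(0)+u_i(t+\Delta))$$
if $\delta_i\le\nu H$, by Lemma 1(i). This also holds if $|x_i(0)|>2H+\delta_i$, since all three signs then equal $s_i(0)$.

Every remaining agent has $w_i\delta_i^2\ge\nu^2H/4$. By (7), these agents have measure at most $100\nu^2H$. Applying (8) at $t\pm\Delta$ proves (6), with $\eta=\max(C\nu,\gamma^K\sigma)$. ∎

### B. Breaking of the initial symmetry

Estimate (6) is useful only once the mean action exceeds the error term. We now show that it gets that far. Put $\alpha=\sqrt\eta$ and
$$T_0=\lceil\log L\rceil,\qquad\ell=\Big\lceil\sqrt{\log_\gamma(n/d)}\Big\rceil+1,\qquad T=T_0+\ell<K-1.$$

**Lemma 4.** *The event $\mathcal Q=\{|\bar s(k)|\le7\alpha\sigma\text{ for all }k\le T\}$ has probability $o(1)$.*

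*Proof.* If $d\ge\alpha n$, then $\alpha\sigma=o(n^{-1/2})$ and the central limit theorem for $\bar s(0)$ suffices. Assume $d<\alpha n$.

*Step 1: receptive agents.* Let
$$\mathcal R_k=\{i:\ s_i(l)=-1\text{ and }0<m_i(l)\le L\sigma\text{ for all }l<k\},$$
$$\mathcal C_{T_0}=\{j:\ x_j(0)>|\theta_j(T_0)|\}.$$
We claim that, outside an event of probability $o(1)$, $\mathcal Q$ implies
$$\pi(\mathcal R_T)\ge1/5,\qquad\pi(\mathcal C_{T_0})\ge1/5.\tag{9}$$

The indicator $\chi_i$ of $\{s_i(0)=-1,\ m_i(0)\ge\sigma/L\}$ has mean $1/4-o(1)$. For a symmetric function of $n_i$ independent signs, the conditional expectation given $h$ of them has at most $h/n_i$ times the variance of the function, by the Fourier–Walsh expansion. Thus distinct nonadjacent agents satisfy $|\operatorname{Cov}(\chi_i,\chi_j)|\le|N_i\cap N_j|/d$. Summing over all pairs gives $\operatorname{Var}\bar\chi=O(d/n)=o(1)$.

On $\mathcal Q$, (5) gives $\|m(k)-m(0)\|\le(14\alpha+2\eta L)\sigma$ for $k\le T$. Outside a set of negligible measure, all agents therefore have $|m_i(k)-m_i(0)|<\sigma/L$ for all $k\le T$. Their thresholds are at most $L\gamma^K\sigma$ in absolute value. Whp the agents with $|x_i(0)|\le L\gamma^K\sigma$ have measure $o(1)$, and (9) follows.

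*Step 2: critical agents.* Let $\psi_k=c\gamma^k/d$ with $c$ small. For $T_0<k\le T$, define
$$\mathcal C_k=\{i\in\mathcal R_k:\ 0<x_i(0)+\theta_i(k)<\psi_k\,(a-\theta_i(k-1))\}.$$
For $i\in\mathcal R_k$, the thresholds $\theta_i(0),\dots,\theta_i(k)$ are increasing and negligible. By Lemma 1(iii), the field history of $i$ maps the displayed window of initial opinions into $(0,1/(4n_i))$. It maps $-\theta_i(k-1)$ to $m_i(k-1)/4\ge1/(4n_i)$. So the window lies inside $(-a,-\theta_i(k-1))$.

Let $\mathcal F_k$ reveal all actions up to time $k$, and the initial opinion of every agent that has taken action $+1$ by then. By the product structure noted after (4), given $\mathcal F_{k-1}$ the $x_i(0)$ with $i\in\mathcal R_k$ are independent and uniform on $(-a,-\theta_i(k-1))$. Hence the members of $\mathcal R_k$ belong to $\mathcal C_k$ independently, each with conditional probability exactly $\psi_k$.

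For each agent $j$, define nonnegative vectors
$$z^j_{T_0}=1_{\{j\}\cap\mathcal C_{T_0}},\qquad z^j_k=\psi_k^{-1}1_{\mathcal C_k}Pz^j_{k-1},\qquad v_k=\sum_jz_k^j.$$
Suppose that $j\in\mathcal C_{T_0}$ and that we reverse the sign of $x_j(0)$. The whole trajectory is lowered, and $s_j(T_0)$ changes from $+1$ to $-1$. If the action of a neighbor of $i\in\mathcal C_k$ is changed at time $k-1$, then the new opinion of $i$ at time $k$ is at most
$$x_i(k)-\frac{1-x_i(k-1)^2}{2n_i}<0,$$
because $x_i(k)<1/(4n_i)$ and $x_i(k-1)$ is negligible. By induction, the reversal changes the action at time $T$ of every agent in the support of $z^j_T$.

*Step 3: moments.* Put $\zeta_k=1/(d\psi_k)$. Then $\sum_{k\ge T_0}\zeta_k=o(1)$, and $\lambda^2\le\zeta_k$ for $k\le T$. For an $\mathcal F_{k-1}$-measurable vector $u\ge0$, write $\psi_k^{-1}1_{\mathcal C_k}u=1_{\mathcal R_k}u+\xi$. Given $\mathcal F_{k-1}$, the coordinates of $\xi$ are independent and centered, with variances at most $u_i^2/\psi_k$. Hence
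$$\mathbb E\big[\|P\xi\|^2\mid\mathcal F_{k-1}\big]\le\zeta_k\|u\|^2,\qquad\mathbb E\big[\bar\xi^{\,2}\mid\mathcal F_{k-1}\big]\le\frac{Rd}n\zeta_k\|u\|^2.\tag{10}$$

First take $u=Pv_{k-1}$. By (10), whp $\|P\xi\|\le\|u\|/200$ at every step. Assume (9) as well. The inequality $\|Qv_k\|\le\bar v_k/10$ holds at $k=T_0$. If it holds at $k-1$, then $\|u\|\le1.01\,\bar v_{k-1}$ and
$$\bar v_k\ge\Big(\frac15-\frac1{10\sqrt5}-\frac{1.01}{200}\Big)\bar v_{k-1}\ge\frac{\bar v_{k-1}}{10},\qquad\|Qv_k\|\le\Big(\lambda+\frac1{200}\Big)\|u\|\le\frac{\bar v_k}{10}.$$
Thus, outside an event of probability $o(1)$,
$$\mathcal Q\ \text{ implies }\ \bar v_T\ge10^{-\ell-1}.\tag{11}$$

Next take $u=Pz^j_{k-1}$, and set $M_k=\mathbb E(\bar z_k^j)^2$ and $U_k=\mathbb E\|Pz_k^j\|^2$. Since $0\le1_{\mathcal R_k}u\le u$, (10) gives
$$M_k\le M_{k-1}+\frac{Rd}n\zeta_kU_{k-1},\qquad U_k\le M_{k-1}+2\zeta_kU_{k-1}.$$
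Initially $M_{T_0}\le R^2/n^2$ and $U_{T_0}\le R/(nd)$. By induction,
$$M_k\le\frac{2R^2}{n^2},\qquad U_k\le\frac{4R^2}{n^2}+\frac R{nd}\prod_{T_0<l\le k}2\zeta_l.$$
At $k=T-1$ the product equals $(2\zeta_{T_0})^{\ell-1}\gamma^{-\ell(\ell-1)/2}$, which is at most $100^{1-\ell}\sqrt{d/n}$. Also $\mathbb E\|z^j_T\|^2\le U_{T-1}/\psi_T\le d\,U_{T-1}$.

Put $Y_j=\|z_T^j\|^2+(\bar z_T^j)^2/(\alpha\sigma)$. Since $100^\ell\le\min(\sqrt{n/d},\alpha\sqrt n)$, we conclude that
$$\mathbb E\sum_jY_j\le C\,100^{-\ell}\sqrt{d/n}.\tag{12}$$

*Step 4: total influence.* Let $g$ be $\bar s(T)$ truncated to $[-8\alpha\sigma,8\alpha\sigma]$. If $x_j(0)>0$, let $I_j\ge0$ be the decrease of $g$ when the sign of $x_j(0)$ is reversed. Otherwise let $I_j=0$. By symmetry of the initial law and Cauchy–Schwarz,
$$\mathbb E\sum_jI_j=\mathbb E\Big[g\sum_js_j(0)\Big]\le8\alpha\sqrt{n/d}.$$
On $\mathcal Q$, Step 2 gives $I_j\ge\min(\alpha\sigma,\pi(\operatorname{supp}z^j_T))$, and therefore $(\bar z^j_T)^2\le I_jY_j$. With (12), Cauchy–Schwarz yields $\mathbb E[\bar v_T1_{\mathcal Q}]\le C\,10^{-\ell}\sqrt\alpha$. Comparison with (11) gives $\mathbb P(\mathcal Q)\le C\sqrt\alpha+o(1)$. ∎

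### C. Diffusion of the leading action

**Proposition 5.** *Suppose that Assumption 1 holds and $\lambda\le\lambda_*^{1+\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. Then whp either all opinions $p_i(k)$ tend to $0$ or all tend to $1$. Moreover, whp all but $o(n)$ agents hold the limiting action at all times $k\ge(1+\varepsilon)k_*$.*

*Proof.* Work on the event of Lemma 3 and outside $\mathcal Q$. Let $\tau$ be the first $k$ with $|y_k|\ge\alpha\gamma^k\sigma$. For $l\le\tau-2$, we have $|\bar s(l)|=|y_{l+1}-y_l|/b_l\le7\alpha\sigma$. Hence $\tau\le T+1$. By symmetry, assume $y_\tau>0$.

We claim that for $\tau\le k\le K$, as long as $y_\tau,\dots,y_k\le1/L$,
$$\bar s(k)\ge y_k/2,\qquad\text{and so}\qquad y_{k+1}\ge(1+\gamma^k/6)\,y_k.\tag{13}$$
Suppose that (13) holds at the earlier times. Then $y$ increases on $[\tau,k]$, which gives $H_k\le L\gamma^k\sigma+7y_k$. Also $y_k\ge\alpha\gamma^{k-3}\sigma$, because $1+\gamma^l/6\ge\gamma$ for $l\ge3$. Since $\gamma^k\sigma\le\eta=\alpha^2$, the right side of (6) is $o(y_k)$. This proves (13).

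If $y_k\le1/L$ held for all $k\le K$, we would get
$$y_K\ge\alpha\sigma\prod_{T<k<K}\frac{\gamma^k}6=\sigma\gamma^{(K^2-T^2)/2}n^{-o(1)}\ge n^{\varepsilon/2-o(1)},$$
a contradiction. Let $k<K$ be the first time with $y_{k+1}>1/L$. Then $\bar s(k)\ge c\gamma^{-k}/L$. Indeed, either $k+1=\tau$ and $y_k$ is negligible, or (13) gives $y_{k+1}\le(2+b_k)\bar s(k)$. Furthermore, $\bar s(l)\ge-7\alpha\sigma$ for all $l\le k$.

Since $\|m(l)-\bar s(l)\|\le\lambda$, all agents outside a set of negligible measure satisfy $|m_i(l)-\bar s(l)|\le\gamma^{-K}/L^2$ for every $l\le K$. For them, Lemma 1(iv) gives $\theta_i(k+1)\ge c/L$. Whp the agents with $x_i(0)>-c/L$ have measure at least $1/2+c/(3L)$. So the agents with action $+1$ at time $k+1$ have measure at least $1/2+3\delta$, where $\delta=c'/L$ for a constant $c'>0$.

Prune this set. While the current set $X$ has measure at least $1/2+\delta$, every deleted agent satisfies $|(Q1_X)_i|\ge\delta$. The deleted agents thus have measure at most $\lambda^2/\delta^2=o(\delta)$. Each deletion removes measure at most $R/n$, so pruning stops at a robust cluster $X$ with $\pi(X)\ge1/2+2\delta$.

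By (F1), $m(l)\ge2P1_X-1$ for all $l>k$. Outside a set of negligible measure, all agents therefore have field at least $\delta$ at all these times. Since $\gamma^K\delta\to\infty$, Lemma 1(iv) gives $\theta_i(K+1)\ge a'$ outside a set of negligible measure, for any fixed $a'<1$. An agent with action $+1$ keeps it while its field is positive. Letting $a'\to1$ proves the assertion on time.

Finally, enlarge $X$ by repeatedly adding any agent that has a strict majority of its neighbors in the current set. Let $Z$ be the set of agents never added. Then
$$\pi(Z)/2\le\sum_{i\in Z}\pi_i(P1_Z)_i\le\pi(Z)^2+\lambda\pi(Z).$$
As $\pi(Z)\le1/2-2\delta<1/2-\lambda$, the set $Z$ is empty. Facts (F2) and (F3) complete the proof. ∎

**Remark 1.** For $np\ge\log^2n$, the Erdős–Rényi graph $G(n,p)$ whp has comparable degrees and $\lambda=O((np)^{-1/2})$ [17]. Proposition 5 therefore gives consensus whenever $np\ge\exp(1.08\sqrt{\log n})$.

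## IV. Sensitivity to the initial opinions

Only Assumption 1 is in force in this section. We bound the spread of a perturbation from above by counting agents with a small *margin* $\omega_i(k)=|x_i(0)+\theta_i(k)|$.

**Lemma 6.** *Let $1\le k\le L$ and $\mathcal H\subseteq\{-1,1\}^k$, and let $X$ be a set of agents determined by $s(0)$. With probability at least $1-n^{-3}$, for all $t\ge0$,*
$$\#\{i\in X:\ (s_i(0),\dots,s_i(k-1))\in\mathcal H,\ \omega_i(k)\le t\}\le C(|X||\mathcal H|t+L).$$

*Proof.* Condition on $s(0)$, and let $Y$ be the count for a fixed $t$. Choose $h$ agents of $X$ and assign to each a sequence from $\mathcal H$. Consider the system in which they display the assigned actions regardless of their opinions. Its thresholds depend only on the initial opinions of the other agents. They equal the true thresholds whenever the assignment is correct.

Hence the probability that the assignment is correct and all $h$ margins are at most $t$ is at most $(2t/a)^h$. Summing over the choices gives
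$$\mathbb P(Y\ge h)\le\binom{|X|}h\Big(\frac{2t|\mathcal H|}a\Big)^h\le\Big(\frac{2e|X||\mathcal H|t}{ah}\Big)^h.$$
Take $h=\lceil C(|X||\mathcal H|t+L)\rceil$, and a union bound over dyadic values of $t$ between $2^{-k}/n$ and $2$. ∎

**Lemma 7.** *Let $\Omega$ be an event invariant under $x(0)\mapsto-x(0)$. Suppose that there are numbers $\kappa_l,\Gamma_l\ge1$ such that on $\Omega$, for $1\le l\le k$:*

- *the length-$l$ field history $\mathbf m$ of each agent satisfies $|\theta(\mathbf m)-\theta(\mathbf m')|\le\kappa_l\|\mathbf m-\mathbf m'\|_\infty$ for all $\mathbf m'$;*
- *$\#\{i\in N_j:\omega_i(l)\le t\}\le\Gamma_l(1+dt)$ for all $j$ and all $t\ge0$.*

*Then, with $\Lambda=\prod_{l=1}^kCL\kappa_l\Gamma_l$, every $u>0$ satisfies*
$$\mathbb P\big(\Omega\cap\{|\bar s(k)|>u\}\big)\le2\exp(-cnu^2/\Lambda^2).$$

*Proof.* Compare two initial vectors in $\Omega$. Let $\mathcal D_l$ be the set of agents whose initial opinions differ, or whose actions differ at some time up to $l$. Put $\nu_i=|N_i\cap\mathcal D_{l-1}|$. By (4), an agent $i\in\mathcal D_l\setminus\mathcal D_{l-1}$ has $\nu_i\ge1$ and $\omega_i(l)\le2\kappa_l\nu_i/d$. Hence
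$$|\mathcal D_l\setminus\mathcal D_{l-1}|\le2\kappa_l\sum_{j\in\mathcal D_{l-1}}\sum_{i\in N_j}\min\Big(1,\frac1{d\,\omega_i(l)}\Big)\le CL\kappa_l\Gamma_l|\mathcal D_{l-1}|,$$
where the inner sum is split into dyadic ranges of the margin.

So $\bar s(k)$ is $(2R\Lambda/n)$-Lipschitz on $\Omega$ for the Hamming distance. By McShane's extension theorem, it extends to a function $G$ on $[-a,a]^n$ with the same Lipschitz constant. The function $(G(x)-G(-x))/2$ is another such extension, and it has mean zero. Apply McDiarmid's inequality to it. ∎

**Proposition 8.** *Under Assumption 1, for every fixed $\varepsilon\in(0,1)$, whp $|\bar s(k)|\le n^{-\varepsilon/4}$ for all $k\le(1-\varepsilon)\sqrt{\log n/\log3}$.*

*Proof.* Use Lemma 1(ii), and Lemma 6 with $X=N_j$ and all sequences. Whp the hypotheses of Lemma 7 hold with
$$\kappa_l=(3/2)^l,\qquad\Gamma_l=CL2^l.\tag{14}$$
Then $\Lambda\le3^{k^2/2}n^{o(1)}\le n^{(1-\varepsilon)/2+o(1)}$, and a union bound over $k$ ends the proof. ∎

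## V. A network topology that preserves disagreement

We now fix $a<1$ and $\varepsilon\in(0,1)$. We add weak communities to a very good expander, so that the communities polarize before the global imbalance matters. To reach the sharp constant, we must improve the base $3$ in Proposition 8 to $4/3$ on this graph.

### A. The graph

Let $r\ge4$ be a fixed integer, to be chosen in Lemma 10, and let $q\to\infty$ through powers of two. Place $q^6$ agents at each *site* $v\in\mathbb F_q^r$, so that $n=q^{r+6}$. Put $k_0=\lceil(1-\varepsilon/2)k_*\rceil$. As in the small-bias construction of [18], take
$$S=\{y(1,t,\dots,t^{r-1}):\ y,t\in\mathbb F_q,\ y\ne0\}.$$
Choose an additive subgroup $U$ of $\{v:v_1=0\}$ whose size $M$ satisfies $\frac12q^2\gamma^{-k_0}<M\le q^2\gamma^{-k_0}$. Its cosets are the *communities*.

Two sites are adjacent if their difference lies in $S\cup(U\setminus\{0\})$, and two agents are adjacent if their sites are. Each site has $D=q(q-1)+M-1$ neighbors, and the graph of agents is regular of degree $d=Dq^6$.

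Let $A$ average over $v+S$, let $\Pi$ average over the community, and let $J$ average over the site. These operators commute. With $\beta=M/D\asymp\gamma^{-k_0}$,
$$P=\beta\Pi+E,\qquad E=\frac{|S|}DA-\frac1DJ.$$
The eigenvalue of $A$ at a nontrivial additive character is $(Z-1)/(q-1)$, where $Z$ is the number of roots of a nonzero polynomial of degree less than $r$. On functions of mean zero we therefore have
$$\|A\|\le r/q,\qquad\|E\|\le2r/q.\tag{15}$$
In particular $\lambda\le\beta+2r/q\le\lambda_*^{1-\varepsilon}$.

Put $g_k=\prod_{l<k}(1+\beta b_l)$. Then $g_{k_0}=O(1)$ and $g_{k_0+j}=\gamma^{j^2/2+O(j+1)}$. Let $k_1$ be the last time with $g_{k_1}\le q^{3.9}$, and let $k_2=2k_1-k_0$. We have
$$g_{k_1}=q^{3.9-o(1)},\qquad k_1-k_0=(1+o(1))\sqrt{7.8\log_\gamma q},\qquad k_2-k_0\le6k_*/\sqrt r.\tag{16}$$
The quantities $L$, $1/\beta$ and $C^{k_2}$ are all $q^{o(1)}$.

### B. Preservation of the global balance

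Agents at the same site share their fields and thresholds, which we now index by sites. Let $z(k)=Js(k)$, so that $m(k)=Pz(k)$. Put $\mu=\Pi z(0)$ and
$$\hat m(k)=m(0)+\beta(g_k-1)\mu.$$

**Lemma 9.** *Whp the following holds for every $k\le k_1$. If $|\bar s(l)|\le q^{-5}$ for all $l\le k$, then $\|m(k)-\hat m(k)\|_\infty\le g_kq^{-4.1}$.*

*Proof.* Each coordinate of $m(0)$ or $\mu$ is an average of initial actions whose coefficient vector has Euclidean norm $q^{-4+o(1)}$. By (15), applying $E$ to such a vector gives Euclidean norm at most $q^{-5+o(1)}+n^{-1/2}$. By Hoeffding's inequality, whp
$$\|m(0)\|_\infty,\ \|\mu\|_\infty\le q^{-4+o(1)},\qquad\|Em(0)\|_\infty,\ \|E\mu\|_\infty\le q^{-5+o(1)}.\tag{17}$$
Bernstein's inequality on a grid of mesh $q^{-6}$ shows that whp, for all sites $v$ and all $|\theta|\le a$,
$$\Big|q^{-6}\sum_{i\in v}\operatorname{sgn}(x_i(0)+\theta)-z_v(0)-\frac\theta a\Big|\le CL\big(q^{-3}\sqrt{|\theta|}+q^{-6}\big).\tag{18}$$

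We argue by induction on $k$. For $l\le k$, the induction hypothesis and (17) bound all fields before time $l$ by $g_lq^{-4+o(1)}$. Lemma 1(i) and (18) then give
$$z(l)=z(0)+\sum_{j<l}b_jm(j)+e(l),$$
where $e(0)=0$ and
$$\|e(l)\|_\infty\le q^{o(1)}\big(g_l^{1/2}q^{-5}+g_l^3q^{-12}\big)\le g_lq^{-4.2+o(1)}.$$

Put $\Delta(l)=m(l)-Pe(l)-\hat m(l)$, so that $\Delta(0)=0$. Commutativity gives $P\hat m(l)=Em(0)+\beta g_lE\mu+\beta^2g_l\mu$. Consequently,
$$\Delta(l+1)=(I+b_lP)\Delta(l)+b_l\big(P^2e(l)+Em(0)+\beta g_lE\mu\big).$$
The last term has supremum norm at most $g_lq^{-4.2+o(1)}$.

Expand $\prod_{l<j<k}(I+\beta b_j\Pi+b_jE)$ in powers of $E$. As an operator for the supremum norm, the coefficient of $E^h$ has norm at most $(g_k/g_l)(\sum_{j<k}b_j)^h$. On mean-zero functions of the $q^r$ sites, (15) bounds the corresponding norm of $E^h$ by $\min(2^h,q^{r/2}(2r/q)^h)$. Use the first bound for $h\le r$ and the second for $h>r$. The whole product then has norm at most $q^{o(1)}g_k/g_l$ on these functions.

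So the mean-zero part of $m(k)-\hat m(k)$ has supremum norm at most $g_kq^{-4.2+o(1)}$. Its mean is at most $2g_kq^{-5}$ in absolute value, by hypothesis. These bounds are uniform in $k$ and close the induction. ∎

**Lemma 10.** *If $r$ is large enough in terms of $\varepsilon$, then whp $|\bar s(k)|\le q^{-5}$ for all $k\le k_2$.*

*Proof.* Call a site $v$ *marginal* if $|\hat m_v(k)|\le g_kq^{-4.1}$ for some $k\le k_0$. This depends only on $s(0)$. We first show that marginal sites are rare in every neighborhood.

The set $S\cup\{0\}$ is a union of $q$ lines through the origin, no three of them coplanar. A translate of one of these lines that misses the origin meets $S$ in at most two points. Hence $|S\cap(S+v)|\le3q$ for $v\ne0$. The closed neighborhoods of two distinct sites thus share at most $3q+2M=o(q^2)$ sites.

Fix $h=40r$ distinct sites. Each of them, say $v$, has at least $q^2/2$ sites of $v+S$ outside the closed neighborhoods of the others. The $q^8/2$ or more initial actions at these sites enter $\hat m_v(k)$ with coefficient $1/d$. They do not enter $\hat m(k)$ at the other chosen sites.

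Condition on all remaining initial actions. Since a sum of $N$ independent signs has atoms of size $O(N^{-1/2})$, all $h$ sites are marginal with probability at most $q^{-0.1h+o(1)}$. By the $h$-th factorial moment, a given site has more than $q^{-0.05}D$ marginal neighbors with probability at most $q^{-2r+o(1)}$. Thus whp every site has at most $2^{-k_0}D$ marginal neighbors.

Let $\Omega$ be the intersection of this event, the event of Lemma 9, and the events of Lemma 6 for every agent $j$, every time up to $k_2$, and the following three choices:

1. $X=N_j$, with all sequences;
2. $X=N_j$, with the $O(L)$ sequences that change sign at most twice;
3. $X$ the part of $N_j$ at marginal sites, with all sequences.

Intersect $\Omega$ with its negative to make it symmetric. It still holds whp. Put $\Omega_k=\Omega\cap\{|\bar s(l)|\le q^{-5}\text{ for all }l<k\}$.

We apply Lemma 7 to $\Omega_k$. For $l\le\min(k,k_0)$, Lemma 9 bounds all fields before time $l$ by $1/L$, so we may take $\kappa_l=2L\gamma^l$. At a nonmarginal site these fields have the same signs as $\hat m_v$, which is monotone in time. They therefore change sign at most once. An action can only switch to the sign of the field, so each agent at such a site switches at most twice. Choices 2 and 3 then give $\Gamma_l=CL$.

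For $l>k_0$, choice 1 gives (14). By (16), for some absolute constant $C_0$,
$$\Lambda\le\gamma^{k_0^2/2}\,3^{(k_2^2-k_0^2)/2}\,n^{o(1)}\le n^{1/2-3\varepsilon/8+C_0/\sqrt r+o(1)}.$$
Choose $r$ so large that $\Lambda\le n^{1/2-\varepsilon/4}$ and $q^5\le n^{\varepsilon/8}$. Lemma 7 gives $\mathbb P(\Omega_k\setminus\Omega_{k+1})\le2\exp(-cn^{\varepsilon/4})$. Summing over $k\le k_2$ proves the lemma. ∎

### C. Formation of opposite robust clusters

**Proposition 11.** *Fix $a,\varepsilon\in(0,1)$, and let the $x_i(0)$ be independent and uniform on $[-a,a]$. There is a sequence of regular graphs with $n\to\infty$ and $\lambda\le\lambda_*^{1-\varepsilon}$ on which whp two robust clusters of opposite actions form, each with $n/2-o(n)$ agents. In particular, whp consensus is never reached.*

*Proof.* Take the graphs above, and work on the events of Lemmas 9 and 10, including (17) and (18). By (15), $\|Ez(k)\|\le3r/q$ for $k\le k_2$. Call a site *disturbed* if $|(Ez(k))_v|>q^{-1/2}$ for some $k\le k_2$. The disturbed sites have measure at most $q^{-1+o(1)}$.

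Call a community *typical* if $|\mu|\ge q^{-4.05}$ on it and at most a fraction $q^{-1/2}$ of its sites are disturbed. The first condition fails with probability $O(q^{-0.05})$. By Markov's inequality, whp the atypical communities have measure at most $q^{-0.04}$.

Consider the undisturbed sites $v$ of a typical community with $\mu>0$. Lemma 9 gives $m_v(k)\ge-q^{-3}$ for $k\le k_1$, and $m_v(k_1)\ge\phi_{k_1}:=q^{-1/5}$.

Let $k_1\le k<k_2$. Suppose that these fields are at least $\phi_k\ge q^{-1/5}$ at time $k$, and were at least $-q^{-3}$ before. Lemma 1(iv), with $a'=a<1$, gives
$$\theta_v(k+1)\ge\min(a,c\gamma^k\phi_k).\tag{19}$$
Taking $\theta=a$ in (18) shows that $|z_v(0)|\le CLq^{-3}$. Another use of (18) then gives $z_v(k+1)\ge\min(1,c\gamma^k\phi_k)-q^{-2}$. Average over the community and use $m=\beta\Pi z+Ez$. Since $\beta q^{-1/5}\gg q^{-1/2}$,
$$m_v(k+1)\ge\phi_{k+1}:=\frac\beta4\min(1,c\gamma^k\phi_k).$$

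By (16), the factors $c\beta\gamma^k/4$ tend to infinity for $k\ge k_1$, and their product over $k_1\le k<k_2-1$ exceeds $q$. So the induction continues, and $\phi_{k_2-1}=\beta/4$. Now (19) gives $\theta_v(k_2)\ge a$. Every agent at these sites thus has action $+1$ at time $k_2$. The symmetric statement holds when $\mu<0$.

Let $X_0$ be the set of agents at undisturbed sites of typical communities with $\mu>0$. Since $|\bar s(k_2)|\le q^{-5}$, we have $\pi(X_0)\ge1/2-2q^{-0.04}$.

Prune $X_0$. For the current set $X$, call an agent *weak* if $(A1_X)_i<1/2-\beta/8$. A weak agent stays weak as $X$ shrinks. An agent that is not weak, and whose community is at least three quarters inside $X$, cannot be deleted, because
$$(P1_X)_i\ge(1-\beta)\Big(\frac12-\frac\beta8\Big)+\frac{3\beta}4-\frac1D>\frac12.$$
In each community, therefore, either all deleted agents are weak or at least a fifth of the community is weak. The deleted measure is at most five times the measure of the weak agents.

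While $\pi(X)\ge1/2-\beta/16$, (15) bounds the measure of the weak agents by $(16r/(q\beta))^2=q^{-2+o(1)}$. Since $q^{-0.04}=o(\beta)$, pruning stops at a robust cluster of measure at least $1/2-3q^{-0.04}$. The same argument applies to the action $-1$, and (F1) preserves both clusters forever. ∎

## VI. Conclusions

For uniform, unbiased initial opinions bounded away from the extremes, the spectral bound that guarantees CODA consensus on all undirected graphs with comparable degrees is $\exp\big(-(1+o(1))\sqrt{\log(4/3)\log n}\big)$. The constant comes from the rate $3/4$ at which an agent with evenly split neighbors approaches indifference. Under the hypotheses of Proposition 5, near-unanimity takes $\Theta(\sqrt{\log n})$ steps. Sharpness concerns the guarantee over all graphs, and particular graphs with larger $\lambda$ may still reach consensus.

Two questions remain open. Proposition 5 does not show that the limiting action is that of the initial majority. Also, for opinions uniform on all of $[0,1]$, we prove that the spectral condition is sufficient but not that it is sharp.
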